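# RANDOMIZED POLYHEDRAL APPROXIMATIONS OF CONVEX SETS WITH EXACT POLYNOMIAL-TIME OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a convex body, given by a weak membership oracle and by an inner and an outer ball, is approximated within a factor $1+\varepsilon$ by a rational polytope over which separation and linear optimization can be solved exactly. The polytope is specified by a short random seed. With high probability it is simple and, for all inputs at once, the running time is polynomial in the input size and $\log(1/\varepsilon)$. A similar statement holds for Lipschitz convex functions on a cube, without separability. Next, every packing problem whose optimal value has a fully polynomial approximation scheme has, with high probability over a seed, a linear relaxation of gap $1+\varepsilon$ that is exactly solvable in time polynomial in the input size and $1/\varepsilon$. For the knapsack problem no seed is needed. Finally, a polynomially small error is necessary. In large dimension $n$, no black-box construction making at most $\exp(n^{1/11})$ calls per objective turns $(1+n^{-1/5})$-approximation algorithms for packing polytopes into relaxations of gap less than $n^{1/41}$.

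**Key words.** Convex optimization, polyhedral approximation, separation oracle, linear relaxation, polynomial algorithm

**AMS subject classifications.** 90C25, 90C05, 90C60, 68W20

## 1. Introduction.

The algorithmic theory of convexity has two levels; see Grötschel, Lovász, and Schrijver [14]. For a general convex body, membership, separation, and optimization are solved only up to a tolerance. For a polytope defined by inequalities of polynomial size, however numerous, exact separation gives exact optimization and optimal vertices. In this paper we ask whether the first setting can always be replaced by the second. Given an approximate oracle for a convex set, is there one fixed polytope, close to that set, for which the exact problems are solvable in polynomial time? Close polytopes always exist; see Barvinok and Veomett [3]. The difficulty is to give consistent answers about a polytope of which we can only ever see a tiny part.

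For functions of one variable, the question was answered by Chubanov [10, Theorem 2]. He adds a small quadratic term to approximate values on a grid and interpolates. The result is a piecewise linear convex function with an exact oracle. Sums of such functions, each in its own variable, can be minimized exactly under linear constraints [10, Corollary 13]. He closes by asking for which non-separable functions his local models can be written as linear programs of polynomial size.

There are two obstacles in higher dimensions. First, explicit linear programs cannot suffice. They do for the second-order cone (Ben-Tal and Nemirovski [4]), but not for all spectrahedra (Braun, Fiorini, Pokutta, and Steurer [6]). We observe in Proposition 1 that Chubanov's local models can also require exponential size. Second, a cubic grid is of no direct use. Already for a quadratic function, finding the highest of the tangent planes at the grid points is a closest vector problem.

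Our first result is that the answer is nevertheless positive, if we may draw a random seed once. Every convex body with a weak membership oracle and known inner and outer balls is approximated within $1+\varepsilon$ by a rational polytope with exact separation and optimization (Theorem 6). The answers are correct for every seed. With high probability, the polytope is simple and the time is polynomial in the input size and $\log(1/\varepsilon)$, even for inputs chosen with knowledge of the seed. Theorem 5 is the version for Lipschitz convex functions.

This construction needs an exponentially small oracle error. Our second result needs only a polynomially small one. If the optimal value of a packing problem has a fully polynomial approximation scheme, then a seed specifies, with high probability, an exactly solvable linear relaxation of gap $1+\varepsilon$ (Theorem 9). For the knapsack polytope the construction is deterministic (Corollary 10). Bienstock [5] gave explicit knapsack formulations of polynomial size for each fixed $\varepsilon$. Our relaxation is implicit, but its running time is polynomial in $1/\varepsilon$.

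Our third result shows that, for black-box constructions, the error must indeed be polynomially small in the dimension. With relative error $n^{-1/5}$, even an oracle returning feasible solutions does not allow a gap below $n^{1/41}$ with $\exp(n^{1/11})$ calls (Theorem 11).

Two earlier results are particularly close. Kerger, Molinaro, Jiang, and Basu [17] correct inexact first-order answers online, so that they agree with some convex function. That function depends on the sequence of queries, and the error bound grows with their number. Dughmi and Roughgarden [11] use a fully polynomial approximation scheme to optimize exactly over a randomly perturbed packing set. Their time bound holds in expectation, for an objective independent of the perturbation. Our polytopes are fixed before any query, and one event covers all objectives. This is what exact separation requires.

The proofs use several known ideas. The first construction combines the quadratic term of [10], successive rounding in the spirit of Babai [1], and isolation by random weights as in Mulmuley, Vazirani, and Vazirani [18]. The second glues local convex approximations by taking maxima, as in smooth approximation theory (see Azagra [2]), over shifted grids as in Chan [8]. The lower bound uses the symmetry arguments of Vondrák [19]. It is related to the impossibility theorems in mechanism design of Chawla, Immorlica, and Lucier [9] and Dughmi and Vondrák [12].

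## 2. Convex problems given by approximation oracles.

We write $\|\cdot\|$ for the Euclidean norm and $B(r)$ for the ball of radius $r$ about the origin. The size of a rational object is its binary size.

An *approximation oracle* for a function $F$ takes rational $x$ and $\beta>0$ and returns a rational number within $\beta$ of $F(x)$. A *weak membership oracle* for a set $K$ correctly asserts either that $x\in K+B(\beta)$ or that $x+B(\beta)\not\subseteq K$. An oracle gives the same answer whenever a query is repeated. We assume that a call takes time polynomial in the size of the query.

A *seeded algorithm* is a deterministic algorithm that reads, besides its input, a uniformly random string called the seed. The seed is drawn once, after the oracle is fixed, and is used for all inputs. Nothing else is remembered between inputs. A statement made "with probability at least $1-\zeta$" refers to a single event on which it holds for all inputs.

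We use four known facts.

**(A)** A convex function with an approximation oracle can be minimized over a ball, with accuracy $\beta$, deterministically in time polynomial in the dimension and the sizes of the radius and of $\beta$ [14, Theorem 4.3.13].

**(B)** Suppose a polytope in $\mathbb R^n$ is defined by inequalities of size at most $\ell$ each. Then its vertices have size polynomial in $n$ and $\ell$. Given an exact separation oracle, an optimal vertex for a linear objective can be found in time polynomial in $n$, $\ell$, and the size of the objective [14, Sections 6.2, 6.4, 6.5].

**(C)** Uniform $b$-bit values can be assigned to $2^b$ labels so that any $t$ of them are independent, with seed length and evaluation time polynomial in $b$ and $t$. One evaluates a random polynomial over a finite field [16].

**(D)** The mean of $D$ samples from an interval of length one deviates from its expectation by more than $t$ with probability at most $2e^{-2Dt^2}$. This holds for independent samples and for sampling without replacement [15].

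We first explain why implicit linear programs are needed. At a point $x^0$, the descent scheme of [10, Section 3] uses a convex model $L$ whose epigraph is a cone with apex $(x^0,F(x^0))$. It requires $L\le F+n\delta$ on the feasible set and $L>F$ on the boundary of a neighborhood of $x^0$.

Let $F(x)$ be the maximum weight of a matching in the complete graph on an even number $N$ of vertices, where $x\in\mathbb R^n$ is the vector of edge weights. This function is computable exactly in polynomial time. Take $x^0=0$.

**Proposition 1.** *Let $L$ be convex and positively homogeneous. Suppose that $L\le F+n\delta$ on $[-1,1]^n$ and $L\ge F$ on the boundary of a bounded neighborhood of $0$. If $n\delta\le 1/(2N)$, then every polyhedron projecting onto the epigraph of $L$ needs $2^{\Omega(N)}$ inequalities.*

*Proof.* Homogeneity gives $F(x)\le L(x)\le F(x)+n\delta\|x\|_\infty$ for all $x$. So $L$ is the support function of a set $Q$ containing the matching polytope $P_M$, and every point of $Q$ is within $\ell_1$-distance $n\delta$ of $P_M$. Since $P_M$ is down-closed and contains the unit vectors,
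$$P_M\subseteq Q\cap\mathbb R^n_+\subseteq(1+n\delta)P_M .$$
By linear programming duality, a formulation of the epigraph with $s$ inequalities gives one of $Q\cap\mathbb R^n_+$ with at most $s+n+1$ inequalities. Braun and Pokutta [7] proved that every polytope between $P_M$ and $(1+\frac1{2N})P_M$ has extension complexity $2^{\Omega(N)}$. ■

## 3. Approximation by piecewise linear functions.

Let $R$ be a positive integer and $X=[-R,R]^n$. Let $F:\mathbb R^n\to\mathbb R$ be convex and $R$-Lipschitz, with $|F(0)|\le R$, given by an approximation oracle. Fix rational $\rho,\zeta\in(0,1)$. In this section and the next, "polynomial" means polynomial in $n$ and the sizes of $R$, $\rho$, and $\zeta$.

The idea is as follows. The slopes of our linear pieces lie on a grid whose step decreases geometrically from one coordinate to the next. The best slope can then be sought one coordinate at a time. Near-ties force the search to branch, which could produce $2^n$ branches. Small random weights prevent this, at all points simultaneously.

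Put
$$\nu=\frac1{\lceil 2nR^2/\rho\rceil},\qquad \eta_k=\Big(\frac{\nu}{11}\Big)^k,\qquad \theta_k=\frac{\nu\eta_k^2}{160},\qquad \ell_k=\frac{\eta_k^2}{4\nu}.$$
Since $\ell_k=40\theta_k/\nu^2$ and $\theta_{k-1}=121\theta_k/\nu^2$, we have
$$79\theta_k+\ell_k\le\theta_{k-1},\qquad \sum_{k\ge0}\theta_k\le 2\theta_0=\frac{\nu}{80}. \tag{1}$$
Define
$$f(s)=\max_z\Big\{s^Tz-F(z)-\frac\nu2\|z\|^2\Big\}+\frac\nu2\|s\|^2 .$$
The first term is the conjugate of a $\nu$-strongly convex function. Hence $f$ is $\nu$-strongly convex and its gradient is $(2/\nu)$-Lipschitz.

A *node of depth $k$* is a vector $a=(a_1,\dots,a_k)$ with $a_j\in\eta_j\mathbb Z$. Its *children* are the nodes of depth $k+1$ that extend it. The root $o$ has depth $0$, and the leaves have depth $n$. Put
$$U(a,x)=\max\{s^Tx-f(s)\mid s_j=a_j,\ j\le k\},$$
and let $s(a,x)$ be the maximizer. Exchanging the maximum over $s$ and the minimum over $z$ gives
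$$U(a,x)=\min_z\Big\{F(z)+\frac\nu2\|z\|^2+\sum_{j\le k}\Big(a_j(x_j-z_j)-\frac\nu2a_j^2\Big)+\sum_{j>k}\frac{(x_j-z_j)^2}{2\nu}\Big\}. \tag{2}$$
For the minimizer $z$ we have $s_j(a,x)=(x_j-z_j)/\nu$ when $j>k$. The problem in (2) is $\nu$-strongly convex. Its minimizer has norm at most $(R+\|a\|+\|x\|/\nu)/\nu$. So (A) computes both $U(a,x)$ and $s(a,x)$ with any accuracy, in time polynomial in the sizes of the data and of the accuracy.

Let $x\in X$. Formula (2) for the root and the Lipschitz property give
$$|U(o,x)-F(x)|\le \nu nR^2/2. \tag{3}$$
Moreover, $s=s(o,x)$ belongs to $\partial F(z)+\nu z$ with $z=x-\nu s$. Thus $\|s\|\le R+\nu\|x\|+\nu^2\|s\|$, and so $\|s\|\le2R$. Strong concavity now shows that
$$U(a,x)\ge U(o,x)-\nu\quad\Longrightarrow\quad\|s(a,x)\|\le 2R+\sqrt2\le4R. \tag{4}$$

Next we introduce the weights. A node of depth $k\ge1$ that lies in $[-4R,4R]^k$ receives a weight uniformly distributed on
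$$\{0,\,5\theta_k,\,10\theta_k,\,\dots,\,75\theta_k\}.$$
All other nodes receive weight zero. Different depths are independent. Within one depth, any $m+1$ weights are independent, where the polynomial bound $m$ is chosen in Lemma 3. By (C), a seed of polynomial length suffices.

Let $W(a)$ be the sum of the weights of $a$ and its ancestors. With $a$ ranging over the nodes of depth $k$, put
$$V(a,x)=U(a,x)+W(a),\qquad M_k(x)=\max_aV(a,x),$$
$$N_k(x,\tau)=\{a\mid V(a,x)\ge M_k(x)-\tau\}.$$
A child $c$ of depth $k$ is *leading at $x$* if $U(c,x)\ge U(c',x)-79\theta_k$ for all its siblings $c'$. This notion does not depend on the weights.

**Lemma 2.** *For every seed, every $x\in X$, and $1\le k\le n$, the following hold.*

(i) *A node $a$ of depth $k-1$ has at most two leading children. Their last coordinates are within $2\eta_k$ of $s_k(a,x)$.*

(ii) *Every node in $N_k(x,4\theta_k)$ is a leading child of a node in $N_{k-1}(x,\theta_{k-1})$.*

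(iii) *We have $|M_k(x)-U(o,x)|\le\nu/80$. Every leading child $c$ of a node in $N_{k-1}(x,\theta_{k-1})$ satisfies $\|s(c,x)\|\le4R$.*

*Proof.* (i) Extend the definition of $U((a,t),x)$ to real $t$. This is a $\nu$-strongly concave function of $t$, maximized at $s_k(a,x)$. So the leading children are consecutive grid points, and the best of them is within $\eta_k$ of $s_k(a,x)$. Three consecutive leading children would have a second difference of at least $-158\theta_k$. Strong concavity bounds this difference above by $-\nu\eta_k^2=-160\theta_k$, a contradiction.

(ii) The $k$th partial derivative of $s^Tx-f(s)$ vanishes at $s(a,x)$. Rounding that coordinate to the grid therefore loses at most $\frac1\nu(\eta_k/2)^2=\ell_k$. Thus every node $a$ of depth $k-1$ has a child $c$ with
$$U(c,x)\ge U(a,x)-\ell_k. \tag{5}$$
No child has a larger value of $U$ than its parent, so
$$M_{k-1}(x)-\ell_k\le M_k(x)\le M_{k-1}(x)+75\theta_k. \tag{6}$$
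Let $c\in N_k(x,4\theta_k)$ have parent $a$. The values of $W$ at siblings differ by at most $75\theta_k$, so $c$ is leading. Also, by (6) and (1),
$$V(a,x)\ge V(c,x)-75\theta_k\ge M_{k-1}(x)-\ell_k-79\theta_k\ge M_{k-1}(x)-\theta_{k-1}.$$

(iii) The first claim follows by summing (6) and using (1). Likewise $W\le\nu/80$. For a leading child $c$ of $a\in N_{k-1}(x,\theta_{k-1})$, (5) and (1) give
$$U(c,x)\ge U(a,x)-\theta_{k-1}\ge U(o,x)-2\theta_0-\nu/40.$$
Now apply (4). ■

**Lemma 3.** *For a suitable $m=O(n^2\log(2nR/\rho)+\log(1/\zeta))$, with probability at least $1-\zeta/2$,*
$$|N_k(x,3\theta_k)|\le m\qquad\text{for all } x\in X \text{ and all } k.$$

*Proof.* Fix $x'\in X$, and condition on the weights at depths less than $k$. Suppose that $|N_{k-1}(x',4\theta_{k-1})|\le m$. By Lemma 2, the set $N_k(x',4\theta_k)$ is contained in a set of at most $2m$ candidates that is now fixed. All these candidates carry random weights, by part (iii).

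If $|N_k(x',4\theta_k)|>m$, then some $m+1$ candidates have values $V(\cdot,x')$ within $4\theta_k$ of each other. Fix such a subset and the weight of one member. Each other member must then have its weight in a given interval of length $8\theta_k$. This interval contains at most two of the sixteen possible values. Summing over the subsets bounds the probability by $4^m8^{-m}=2^{-m}$. Consequently, with probability at least $1-n2^{-m}$, we have $|N_k(x',4\theta_k)|\le m$ for every $k$.

Choose a grid $Y\subset X$ such that each point of $X$ is within $\theta_n/(8R)$ of $Y$. We can do so with $\log|Y|=O(n^2\log(2nR/\rho))$. Take $m=\lceil\log_2(2n|Y|/\zeta)\rceil$. With probability at least $1-\zeta/2$, the preceding bound holds at every point of $Y$.

Now let $x\in X$, and let $x'\in Y$ be a nearest grid point. If $a\in N_k(x,3\theta_k)$, then $\|s(a,x)\|\le4R$ by Lemma 2. Using $s(a,x)$ as a feasible point at $x'$ gives $V(a,x')\ge V(a,x)-\theta_n/2$. The same argument, applied to a best node at $x'$, gives $M_k(x)\ge M_k(x')-\theta_n/2$. Hence $N_k(x,3\theta_k)\subseteq N_k(x',4\theta_k)$. ■

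We can now define the approximating function. Let $\mathcal S$ be the set of leaves in $[-4R,4R]^n$. For $s\in\mathcal S$, let $\tilde f(s)$ be the rational value returned by a fixed implementation of (A), with $|\tilde f(s)-f(s)|\le\theta_n/8$.

Let $J$ be the least power of two with $J\ge2(|\mathcal S|+1)^{n+2}/\zeta$. Using a fresh part of the seed, give each $s\in\mathcal S$ a further weight $w'(s)$, uniform on $\{i\theta_n/(8J)\mid 0\le i<J\}$, so that any $n+2$ of these weights are independent. Define
$$g_s(x)=s^Tx-\tilde f(s)+W(s)+w'(s),\qquad G(x)=\max_{s\in\mathcal S}g_s(x).$$
The *pieces* $g_s$ have rational coefficients of polynomial size, and
$$|g_s(x)-V(s,x)|\le\theta_n/4. \tag{7}$$

**Lemma 4.** *Fix a number $\lambda$. With probability at least $1-\zeta/2$, no $n+2$ functions among the pieces $g_s$ and the constant function $\lambda$ agree at any point.*

*Proof.* Fix $n+2$ of these functions, with slopes $s^i$ and constant terms $b_i$. Choose a nonzero vector $\mu$ with $\sum_i\mu_is^i=0$ and $\sum_i\mu_i=0$. If the functions agree somewhere, then $\sum_i\mu_ib_i=0$. At least two coefficients $\mu_i$ are nonzero, so one of them belongs to a piece. Conditional on the other terms, the equation holds for at most one value of its weight $w'$. The probability is therefore at most $1/J$. Sum over all choices of the $n+2$ functions. ■

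## 4. Search algorithm.

The following algorithm evaluates $G$.

```
Algorithm 4.1
Input:  A rational point x in X.
Output: All pieces g_s with g_s(x) = G(x).
L_0 := {o};
for k = 1, ..., n do
    for each a in L_{k-1} do
        compute t with |t - s_k(a,x)| <= eta_k;
        collect the children (a,t') with |t' - t| <= 3 eta_k;
    estimate V(c,x) within theta_k/4 for each collected node c;
    L_k := the collected nodes whose estimates are
           within 2 theta_k of the largest estimate;
Return the pieces g_s, s in L_n, with the largest value at x.
```

**Theorem 5.** *Let $F$, $X$, $\rho$, and $\zeta$ be as in Section 3. For every seed, $G$ is a maximum of finitely many rational affine functions of polynomial size,*
$$|G(x)-F(x)|\le\rho\qquad\text{for all } x\in X,$$
*and Algorithm 4.1 is correct. With probability at least $1-\zeta$, for every rational $x\in X$ the algorithm returns at most $n+1$ pieces, in time polynomial in $n$ and the sizes of $R$, $\rho$, $\zeta$, and $x$.*

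*Proof.* We show by induction that
$$N_k(x,\theta_k)\subseteq L_k\subseteq N_k(x,3\theta_k).$$
This holds for $k=0$. Suppose it holds for $k-1$. By Lemma 2(i) and (ii), all nodes of $N_k(x,\theta_k)$ are collected, including a best node. The largest estimate is therefore within $\theta_k/4$ of $M_k(x)$. The selection rule gives both inclusions.

By Lemma 2, $L_n\subseteq\mathcal S$, and a best leaf belongs to $\mathcal S$. So (7) gives $|G(x)-M_n(x)|\le\theta_n/4$. It also shows that every piece attaining $G(x)$ has its slope in $N_n(x,\theta_n/2)\subseteq L_n$. Thus the output is correct. Lemma 2(iii) and (3) yield
$$|G(x)-F(x)|\le\theta_n/4+\nu/80+\nu nR^2/2\le\rho.$$

On the event of Lemma 3, every list has at most $m$ nodes, and each node contributes at most seven children. So the algorithm solves $O(nm)$ problems of the form (2), with data and accuracies of polynomial size. On the event of Lemma 4, at most $n+1$ pieces agree at any point. ■

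**Theorem 6.** *Let $K$ be a compact convex set with $B(1/R)\subseteq K\subseteq B(R)$, given by a weak membership oracle. Let $\varepsilon,\zeta\in(0,1)$ be rational. A seed of polynomial length specifies a polytope $P$, defined by rational inequalities of polynomial size, such that*
$$K\subseteq P\subseteq(1+\varepsilon)K.$$
*There are seeded algorithms that, for every seed, solve the following problems exactly:*

(i) *given a rational point, separate it from $P$, or confirm that it lies in $P$ and list all defining inequalities tight at it;*

(ii) *given a rational linear objective, find an optimal vertex of $P$.*

*With probability at least $1-\zeta$, the polytope is simple and both algorithms run in polynomial time on all inputs. Here "polynomial" refers to $n$ and the sizes of $R$, $\varepsilon$, $\zeta$, and the input.*

*Proof.* The gauge $F(x)=\min\{t\ge0\mid x\in tK\}$ is convex and $R$-Lipschitz. Bisection with the weak membership oracle gives an approximation oracle for it. Apply Theorem 5 with $3R$ in place of $R$ and with $\rho=\varepsilon/2$. Take $\lambda=1+\rho$ in Lemma 4, and put
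$$P=\{x\mid g_s(x)\le1+\rho\ \text{ for all } s\in\mathcal S\}.$$
On $K$ we have $G\le F+\rho\le1+\rho$, so $K\subseteq P$. On $P\cap X$ we have $F\le1+\varepsilon$. Thus $P\cap X\subseteq(1+\varepsilon)K$, which lies in the interior of $X$. Since $P$ is convex and contains $0$, it follows that $P\subseteq(1+\varepsilon)K$.

A point outside $X$ is separated by a facet of $X$. For a point in $X$, Algorithm 4.1 solves (i). Then (B) solves (ii). The time bounds follow from Theorem 5. On the event of Lemma 4, at most $n$ defining inequalities are tight at any point, so $P$ is simple. ■

The next statement carries the exact minimization of [10, Corollary 13] over to these approximations of non-separable functions.

**Corollary 7.** *Let $D=\{x\mid Ax=b,\ \mathbf 0\le x\le u\}\subseteq X$ be a nonempty rational polytope. On the event of Theorem 5, an exact minimizer of $G$ over $D$ can be found in time polynomial in the parameters of that theorem and the sizes of $A$, $b$, and $u$. It minimizes $F$ over $D$ with accuracy $2\rho$.*

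*Moreover, a point $x^0\in D$ minimizes $G$ over $D$ if and only if the following homogeneous system, which has at most $n+1$ strict inequalities, is infeasible:*
$$s^Tv<0\ \text{ if } g_s(x^0)=G(x^0),\qquad Av=\mathbf 0,$$
$$v_j\ge0\ \text{ if } x_j^0=0,\qquad v_j\le0\ \text{ if } x_j^0=u_j.$$

*Proof.* Apply (B) to the polytope $\{(x,t)\mid x\in D,\ G(x)\le t\le 3nR^2\}$, using Algorithm 4.1 for separation. The accuracy follows from $|G-F|\le\rho$. The solutions of the system are exactly the feasible descent directions of $G$ at $x^0$. ■

## 5. Linear relaxations of packing problems.

A *packing set* is a compact convex set $K\subseteq\mathbb R^n_+$ such that $\mathbf 0\le x'\le x\in K$ implies $x'\in K$. An example is the convex hull of a down-closed family of 0-1 vectors. Its support function $h(y)=\max_{x\in K}y^Tx$ satisfies $h(y)=h(y^+)$, where $y^+$ is the positive part of $y$.

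A *value oracle with error $\beta$* takes a rational $y\ge\mathbf 0$ and returns $v$ with $v\le h(y)\le(1+\beta)v$. We assume that
$$\mathbf e_1,\dots,\mathbf e_n\in K\subseteq[0,2]^n. \tag{8}$$
This is no restriction. We can query the unit vectors with $\beta\le1$, delete the coordinates where the answer is zero, and divide the others by the answers.

A fully polynomial approximation scheme supplies only polynomially small errors, so the grid of Section 3 is too fine. We instead smooth $h$ and glue local approximations together. The gluing is deterministic.

**Lemma 8.** *Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and three times continuously differentiable. Suppose its partial derivatives of orders two and three are bounded in absolute value by $\Gamma\ge1$. Let $\rho\in(0,1)$ be rational. There is $r>0$, with $1/r$ an integer polynomially bounded in $n$, $\Gamma$, and $1/\rho$, for which the following holds.*

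*Let $Z=\frac r{n+1}\mathbb Z^n\cap[-3,4]^n$, and let $\tilde\Phi:Z\to\mathbb Q$ satisfy $|\tilde\Phi-\Phi|\le r^3$. Then $\tilde\Phi$ determines a function $G$ on $[0,1]^n$, a maximum of finitely many rational affine functions, with $|G-\Phi|\le\rho/2$. At a rational point $y$, an affine function attaining this maximum can be computed from $O(n^3)$ values of $\tilde\Phi$.*

*The sizes of the affine functions are polynomial in $n$, $1/r$, and the sizes of $\rho$ and of the values of $\tilde\Phi$. The running time is polynomial in these quantities and the size of $y$.*

*Proof.* Put
$$\nu=\frac{\rho}{8n},\qquad \gamma=\frac1{2n+2},\qquad \alpha=\nu\gamma^2r^2,\qquad \Psi(y)=\Phi(y)+2\nu\|y\|^2 .$$
Take $1/r=\lceil Cn^5\Gamma/\nu\rceil$, where $C$ is a sufficiently large absolute constant.

*The cubes.* For $k=0,\dots,n$, consider the centers $p\in r(\mathbb Z^n+\frac k{n+1}\mathbf 1)$ and the open cubes $Q_p=\{y\mid\|y-p\|_\infty<r/2\}$. Keep those whose closures meet $[0,1]^n$. The *core* of $Q_p$ is defined by $\|y-p\|_\infty\le r/2-\gamma r$.

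A point lies in at most one cube for each $k$. For each coordinate $j$, there is at most one $k$ for which $y_j/r-k/(n+1)$ is at distance less than $\gamma$ from $\mathbb Z+\frac12$. There are $n$ coordinates and $n+1$ shifts. Hence every point of $[0,1]^n$ lies in some core.

*The local functions.* Estimate the value, gradient, and Hessian of $\Phi$ at $p$ by finite differences of $\tilde\Phi$ with step $r$, using central differences for the gradient. The entrywise errors are $r^3$, $O(\Gamma r^2)$, and $O(\Gamma r)$, respectively. Let $q_p$ be the resulting quadratic polynomial. By Taylor's formula and the choice of $r$,
$$|q_p-\Phi|=O(n^3\Gamma r^3)\le\alpha/10$$
on the closed cube. The Hessian of $q_p$ is at least $-O(n\Gamma r)I$, so $q_p+\nu\|y\|^2$ is convex.

Define the penalty
$$\pi_p(y)=\nu\sum_j\big(\max\{0,\,|y_j-p_j|-r/2+\gamma r\}\big)^2 .$$
It is nonnegative, vanishes on the core, and is at least $\alpha$ on the boundary of $Q_p$. The function $\nu\|y\|^2-\pi_p$ is separable convex.

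Symmetric Gaussian elimination writes $q_p+\nu\|y\|^2$ as an affine function plus at most $n$ nonnegative rational multiples of squares of rational linear forms in $y-p$. Each of these terms is $O(n^2\Gamma r^2)$ on the cube. Thus $q_p+2\nu\|y\|^2-\pi_p$ is an affine function plus at most $2n$ convex functions, each of one linear form.

Replace each of them by its piecewise linear interpolant at $m+1$ equally spaced nodes spanning the range of its linear form on the cube. The total error is $O(n^3\Gamma r^2/m^2)$, which is at most $\alpha/10$ for a polynomially bounded $m$. We obtain an explicit convex piecewise linear function $g_p$ with
$$|g_p-(\Psi-\pi_p)|\le\alpha/5\qquad\text{on the closure of } Q_p. \tag{9}$$

*The gluing.* For $y\in[0,1]^n$ put
$$G(y)=\max\{g_p(y)\mid y\in Q_p\}.$$
Since $y$ lies in a core, (9) gives $|G-\Psi|\le\alpha/5$. Hence $|G-\Phi|\le\rho/2$.

If $y$ is on the boundary of $Q_p$, then $g_p(y)\le\Psi(y)-4\alpha/5$. By continuity, $g_p$ does not attain the maximum near $y$. Therefore, near every $y$, the function $G$ is the maximum of the fixed family $\{g_p\mid y\in Q_p\}$. So $G$ is locally convex on $[0,1]^n$, and hence convex.

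Take a function $g_p$ attaining $G(y)$, and one of its affine pieces that is active at $y$. This piece is a local, and hence global, minorant of $G$ with equality at $y$. There are finitely many such pieces, and they have the stated size. To find one, we only need to construct the at most $n+1$ functions $g_p$ with $y\in Q_p$. ■

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $K$ be a packing set satisfying (8), and let $\varepsilon,\zeta\in(0,1/2]$ be rational. Suppose a value oracle with error $(\varepsilon/n)^C$ is available. Then, with probability at least $1-\zeta$, a seed specifies a rational packing polytope $P$ with*
$$K\subseteq P\subseteq(1+\varepsilon)K,$$
*over which seeded algorithms solve separation and linear optimization exactly. The running time is polynomial in $n$, $1/\varepsilon$, and the sizes of $\varepsilon$, $\zeta$, and the input. The oracle may also be randomized, with each answer correct with probability at least $2/3$.*

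*Proof.* Put $\rho=\varepsilon/2$ and $\sigma=\rho/(12n)$. Let $\xi$ be the sum of three independent vectors uniform on $[-1,1]^n$, and define
$$\Phi(y)=\mathbb E\,h(y+\sigma\xi).$$
By (8), $h$ is $2$-Lipschitz in the $\ell_1$-norm, so $|\Phi-h|\le\rho/2$. Each of the three averages turns one partial derivative into a difference quotient. Hence $\Phi$ satisfies the hypotheses of Lemma 8 with $\Gamma=2/\sigma^2$.

Take $r$ and $Z$ from that lemma. Let the seed contain $O(r^{-6}\log(|Z|/\zeta))$ independent samples of $\xi$, which is a polynomial number. By (D), with probability at least $1-\zeta/2$, the sample mean of $h(y+\sigma\xi)$ is within $r^3/3$ of $\Phi(y)$ for all $y\in Z$. Truncating the underlying uniform variables to $O(\log(n/r))$ bits adds an error of at most $r^3/3$.

At the sample points, $h\le10n$. Replacing $h$ by the answers of an oracle with error $r^3/(30n)$ therefore adds at most $r^3/3$. This determines $C$ and gives the required function $\tilde\Phi$.

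If the oracle is randomized, we use the median of polynomially many runs and include their coins in the seed. For the drawn samples there are only exponentially many possible queries. So all answers are correct with probability at least $1-\zeta/2$.

Lemma 8 now gives $G$ with $|G-h|\le\rho$ on $[0,1]^n$. Define
$$P=\{x\ge\mathbf 0\mid y^Tx\le G(y)+\rho\ \text{ for all } y\in[0,1]^n\}.$$
This set is down-closed and contains $K$. If $y\ge\mathbf 0$ and $\|y\|_\infty=1$, then $h(y)\ge1$ by (8). Thus every $x\in P$ satisfies
$$y^Tx\le h(y)+2\rho\le(1+\varepsilon)h(y).$$
By homogeneity and $h(y)=h(y^+)$, the inequality $y^Tx\le(1+\varepsilon)h(y)$ holds for all $y\in\mathbb R^n$. Hence $P\subseteq(1+\varepsilon)K$.

Finally, consider the polytope $E=\{(y,t)\mid y\in[0,1]^n,\ G(y)\le t\le3n\}$. Lemma 8 gives exact separation for $E$. The set $P$ is defined by $x\ge\mathbf 0$ and the inequalities $y^Tx\le t+\rho$, where $(y,t)$ ranges over the vertices of $E$. By (B), these inequalities have polynomial size, and maximizing $y^Tx-t$ over $E$ finds a violated one if there is any. A second application of (B) gives exact optimization over $P$. ■

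Conversely, optimizing over $P$ approximates $h$ within a factor $1+\varepsilon$. So the optimal value of a packing problem has a fully polynomial randomized approximation scheme if and only if the problem has relaxations as in Theorem 9.

**Corollary 10.** *Let $K$ be the convex hull of $\mathcal X=\{x\in\{0,1\}^n\mid w^Tx\le b\}$, where $w_j$ and $b$ are integers with $1\le w_j\le b$. For rational $\varepsilon\in(0,1/2]$, there is a rational polytope $P$ with $K\subseteq P\subseteq(1+\varepsilon)K$ over which separation and linear optimization are solved exactly by deterministic algorithms. Their running time is polynomial in $n$, $1/\varepsilon$, and the sizes of $w$, $b$, $\varepsilon$, and the input.*

*Proof.* In the preceding proof, use instead
$$\Phi(y)=\delta\ln\sum_{x\in\mathcal X}e^{y^Tx/\delta},\qquad \delta=\frac{\rho}{2n}.$$
Then $h\le\Phi\le h+\rho/2$. The partial derivatives of orders two and three are joint central moments of 0-1 variables, divided by $\delta$ and $\delta^2$. So we may take $\Gamma=\delta^{-2}$.

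It remains to compute $\tilde\Phi$ deterministically. We use the approximate counting method of Gopalan et al. [13]. Let $Z_i(c)$ be the sum of $e^{y^Tx/\delta}$ over the 0-1 vectors supported on the first $i$ items and having $w^Tx\le c$. Then
$$Z_i(c)=Z_{i-1}(c)+e^{y_i/\delta}Z_{i-1}(c-w_i).$$
Each $Z_i$ is a nondecreasing step function, and its nonzero values lie in $[1,(1+e^{4/\delta})^n]$.

Put $\kappa=r^3/(4n)$. Approximate the exponentials by rationals within a factor $1+\kappa$. After each stage, round the nonzero values down to powers of $1+\kappa$. Every stored function then has $O(n/(\delta\kappa))$ steps, and we obtain $Z_n(b)$ within a factor $(1+\kappa)^{2n}$. Taking an approximate logarithm gives $\Phi(y)$ within $r^3$. ■

## 6. A lower bound for less accurate oracles.

We now allow a stronger oracle. A *solution oracle with error $\beta$* takes a rational $y\ge\mathbf 0$ and returns a point $x\in K$ with $(1+\beta)y^Tx\ge h(y)$.

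A *relaxation scheme of gap $g$* is a seeded algorithm with the following property. For every packing polytope $K\subset\mathbb R^n$ and every such oracle, with probability at least $1-1/n$ there is a compact set $P$ with $K\subseteq P\subseteq gK$ such that the output on every input $y\in\{0,1\}^n$ is $\max_{x\in P}y^Tx$. Only oracle calls are counted. Since $P\subseteq\mathbb R^n_+$, the output is monotone in $y$. The proof uses no other consequence of consistency.

**Theorem 11.** *Let $n$ be sufficiently large. A relaxation scheme that uses solution oracles with error $n^{-1/5}$, and makes at most $\exp(n^{1/11})$ calls per input, has gap $g\ge n^{1/41}$.*

*Proof.* Put
$$d=\lceil n^{1/5}\rceil,\qquad T=\Big\lfloor \frac{d\ln n}{40}\Big\rfloor,\qquad D=\lceil n^{7/10}\rceil,\qquad k=TD,\qquad t=\frac{k}{10dn}.$$
Let $c_j=(1+1/d)^j$, $n_0=n$, and $n_{j+1}=\lfloor(1-2/d)n_j\rfloor$. Then
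$$c_T=(1+o(1))n^{1/40},\qquad n_T=(1+o(1))n^{19/20},\qquad k=o(n_T),$$
and
$$c_{j+1}n_{j+1}\le(1-1/d)\,c_jn_j\le n. \tag{10}$$

*The instances.* Independently of the seed, choose a uniformly random chain
$$\{1,\dots,n\}=S_0\supset S_1\supset\dots\supset S_T\supset Y_0\supset Y_1\supset\dots\supset Y_T$$
with $|S_j|=n_j$ and $|Y_j|=2k-jD$. Let $K_j$ be the smallest packing set containing the points
$$k\mathbf e_1,\ \dots,\ k\mathbf e_n,\ c_0\mathbf 1_{S_0},\ \dots,\ c_j\mathbf 1_{S_j}.$$
Write $y(S)=\sum_{i\in S}y_i$ and $\bar y(S)=y(S)/|S|$. For $y\ge\mathbf 0$, the support function of $K_j$ is
$$h_j(y)=\max\{k\|y\|_\infty,\ c_0y(S_0),\ \dots,\ c_jy(S_j)\}.$$
Let $O_j$ be the exact oracle that returns the first maximizer in the above list of points. Let $G_j$ be the output of the scheme on input $\mathbf 1_{Y_j}$ with oracle $O_j$. We will show that $G_{j+1}\le G_j$ for all $j<T$ with probability $1-o(1)$.

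*A hybrid oracle.* Fix $j<T$ and partition $S_j$ into
$$A_1=Y_{j+1},\qquad A_2=Y_j\setminus Y_{j+1},\qquad A_3=S_{j+1}\setminus Y_j,\qquad A_4=S_j\setminus S_{j+1}.$$
For large $n$, each part has at least $D$ elements. For $i=1,2,3$, say that $y$ *passes test $i$* if
$$|\bar y(A_i)-\bar y(A_{i+1})|\le t\|y\|_\infty .$$
Let $H_j$ answer as $O_j$ on the queries passing tests 1 and 3, and as $O_{j+1}$ on all others. We have $K_j\subseteq K_{j+1}$ and $h_{j+1}\le(1+1/d)h_j$. So $H_j$ is a solution oracle for $K_{j+1}$ with error at most $n^{-1/5}$. It does not depend on the seed.

If a fixed set is split uniformly at random into two parts of prescribed sizes, both at least $D$, then (D) applies to each part. For a fixed $y\ge\mathbf 0$, the two means therefore differ by more than $t\|y\|_\infty$ with probability at most
$$4e^{-Dt^2/2}\le4\exp(-n^{1/10}). \tag{11}$$

*The first run.* Consider the run on $\mathbf 1_{Y_j}$ with $O_j$. Its queries are determined by the seed, $S_0,\dots,S_j$, and $Y_j$. Conditional on these, $(A_1,A_2)$ is a uniformly random split of $Y_j$, and $(A_3,A_4)$ is a uniformly random split of $S_j\setminus Y_j$. By (11), each query passes tests 1 and 3 except with probability at most $8\exp(-n^{1/10})$. If all queries do, the run is unchanged when $O_j$ is replaced by $H_j$.

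*The second run.* Consider the run on $\mathbf 1_{Y_{j+1}}$ with $O_{j+1}$. Its queries are determined by the seed, $S_0,\dots,S_{j+1}$, and $Y_{j+1}$. Conditional on these, $(A_2,A_3)$ is a uniformly random split of $S_{j+1}\setminus Y_{j+1}$. So each query passes test 2 except with the probability in (11).

We claim that $H_j(y)=O_{j+1}(y)$ whenever $y$ passes test 2. This holds by definition if test 1 or test 3 fails. If all three tests are passed, the four means differ by at most $3t\|y\|_\infty$. Hence
$$\bar y(S_j)\ge\bar y(S_{j+1})-3t\|y\|_\infty .$$
Suppose that $c_{j+1}y(S_{j+1})>k\|y\|_\infty$. By (10), $\bar y(S_{j+1})>(k/n)\|y\|_\infty$, and so $3t\|y\|_\infty\le\bar y(S_{j+1})/d$. Using (10) again,
$$c_jy(S_j)\ge(1-1/d)\,c_jn_j\,\bar y(S_{j+1})\ge c_{j+1}y(S_{j+1}).$$
In either case $c_{j+1}y(S_{j+1})\le h_j(y)$. The rule for ties gives $O_{j+1}(y)=O_j(y)=H_j(y)$, which proves the claim. Thus, if all its queries pass test 2, the second run is also unchanged under $H_j$.

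*Conclusion.* Over all $j$, the probability that some query fails a required test is at most
$$12T\exp(n^{1/11}-n^{1/10})=o(1).$$
The scheme fails for one of the oracles $O_0,O_T,H_0,\dots,H_{T-1}$ with probability at most $(T+2)/n=o(1)$. Choose a chain and a seed for which neither happens.

Then $G_j$ and $G_{j+1}$ are the outputs on $\mathbf 1_{Y_j}\ge\mathbf 1_{Y_{j+1}}$ under the same oracle $H_j$. Monotonicity gives $G_{j+1}\le G_j$. Therefore
$$c_Tk\le h_T(\mathbf 1_{Y_T})\le G_T\le G_0\le g\,h_0(\mathbf 1_{Y_0})=2gk .$$
Hence $g\ge c_T/2\ge n^{1/41}$ for large $n$. ■

## 7. Conclusions.

After drawing one short seed, a convex body with a weak oracle and known inner and outer balls can be replaced by a nearby polytope that admits exact linear programming in polynomial time. For packing problems, a sufficiently small polynomial oracle error gives a relaxation of gap $1+\varepsilon$, whereas error $n^{-1/5}$ forces a polynomial gap in the black-box model. The results are theoretical, and we have not tried to reduce the degrees of the polynomials.

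Three questions remain. We do not know whether the seed can be removed from Theorems 6 and 9 for general oracles. The polytopes in Theorem 11 are not 0-1 polytopes, and a 0-1 version would be of interest. Finally, the system in Corollary 7 finds a descent direction but does not guarantee a long step, and our polynomial bounds for optimization use the ellipsoid method. It is open whether the approximating polytope, or a lift of it, can be chosen so that a simplex method needs only polynomially many pivots.
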